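\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\Lt}{L^2_{\rho_{\mathcal X}}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Minimax Rates and the Exact Scale Threshold\\ for Robust Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the last iterate of online kernel regression with a robust, possibly non-convex, loss of scale $\sigma$. Let $r$ be the regularity of the regression function, $\beta$ the capacity index, and $p$ the order to which the loss agrees with the square loss near zero. Guo, Christmann and Shi obtained the mean square rate $T^{-2r/(2r+1)}\log T$ for $\sigma\ge T^{(r+p+1)/(2p(2r+1))}$. We prove that the minimax rate $T^{-2r/(2r+\beta)}$ is attained whenever $2r+\beta>1$, for every bounded kernel, and we determine the scale that this requires. For the Fair, Cauchy, Welsch, Geman--McClure and Tukey losses, the rate is attainable in the worst case if and only if
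$\sigma\gtrsim T^{\max\{r/(2p),\,1/2-r\}/(2r+\beta)}$.
For $r>1/2$ the same threshold is exact in the RKHS norm. The analysis also gives optimal rates under heavy-tailed and contaminated responses in a range of parameters.
\end{abstract}

{\bf Keywords and Phrases:} Online learning, Robust regression, Scaling parameter, Last iterate, Minimax rate

{\bf Mathematics Subject Classification:} 68T05, 62G08, 62G35, 62L20

\section{Introduction}

An online algorithm uses each observation once, so it has no later opportunity to discard an outlier. A robust loss limits the effect of one observation to a multiple of a scaling parameter $\sigma$. A small $\sigma$ gives more protection, but it moves the estimator away from the conditional mean. This paper determines how small $\sigma$ can be without any loss in the rate of convergence.

Let $\rho$ be a probability distribution on $\X\times\mathbb R$, where $\X$ is a measurable space. We wish to estimate the regression function $f_\rho(x)=\int y\,d\rho(y|x)$ from independent samples $z_t=(x_t,y_t)$, $1\le t\le T$. Following \cite{GHS,GCS}, we use a loss $\mathcal L_\sigma(u)=W(u^2/\sigma^2)$ generated by a windowing function $W$. We normalize $W'_+(0)=1$, which only rescales the step size, and put
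\[
\psi_\sigma(u)=uW'(u^2/\sigma^2)=\sigma\psi_1(u/\sigma).
\]
Throughout, we assume that for some $p,c_p>0$ and $C_W\ge1$,
\begin{equation}\label{W1}
0\le W'(s)\le C_W,\qquad |W'(s)-1|\le c_ps^p\qquad(s>0).\tag{W1}
\end{equation}
These are the conditions of \cite{GCS}, except that $W'$ may vanish. Some statements also use the following:
\begin{align}
&\psi_1\text{ is Lipschitz and }|\psi_1'(u)-1|\le c_p\min\{1,|u|^{2p}\}\text{ almost everywhere};\tag{W2}\label{W2}\\
&B:=\sup\nolimits_u|\psi_1(u)|<\infty;\tag{W3}\label{W3}\\
&c_*:=\lim\nolimits_{s\downarrow0}(1-W'(s))/s^p\text{ exists and is not zero}.\tag{W4}\label{W4}
\end{align}
All four conditions hold for the standard examples below.
\begin{itemize}
\item Fair loss: $W'(s)=(1+\sqrt s)^{-1}$, with $p=\frac12$.
\item Cauchy and Welsch losses: $W'(s)=(1+s/2)^{-1}$ and $W'(s)=e^{-s/2}$, with $p=1$.
\item Geman--McClure and Tukey losses: $W'(s)=(1+s)^{-2}$ and $W'(s)=(1-s)_+^2$, with $p=1$.
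\end{itemize}
Huber's loss satisfies \eqref{W1}--\eqref{W3} for every $p$. The square loss satisfies \eqref{W1} and \eqref{W2} for every $p$.

Let $K$ be a measurable positive semi-definite kernel on $\X$ with a separable reproducing kernel Hilbert space (RKHS) $\HK$, and write $K_x=K(x,\cdot)$.

\begin{definition}
Given step sizes $\eta_1,\dots,\eta_T\ge0$, the robust online learning algorithm starts from $f_1=0$ and outputs $f_{T+1}$, where
\begin{equation}\label{alg}
f_{t+1}=f_t-\eta_t\,\psi_\sigma\big(f_t(x_t)-y_t\big)K_{x_t},\qquad 1\le t\le T.
\end{equation}
\end{definition}

Guo, Christmann and Shi \cite{GCS} analyzed \eqref{alg} with a constant step size. Their mean square bound does not benefit from the capacity of $\HK$, and the part of it that depends on $\sigma$ grows polynomially in $T$. We obtain the capacity dependent minimax rate, and under \eqref{W2} the part that depends on $\sigma$ is free of $T$. Lower bounds that hold for all bounded deterministic step sizes then give the exact threshold for $\sigma$. The threshold has two sources. One is the bias caused by asymmetric noise. The other dominates for rough targets and is present even without noise: bounded updates cannot move the iterate quickly enough at rarely observed inputs.

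Section \ref{sec:main} states the results and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:prelim} contains the error decomposition and the basic estimates, and Section \ref{sec:proofs} completes the proofs.

\section{Main Results}\label{sec:main}

We assume that $K$ is bounded and normalize it so that $K(x,x)\le1$. Let $\rho_\X$ be the marginal distribution on $\X$, and let $\|\cdot\|_\rho$ be the norm of $\Lt$. The integral operator $Lf=\int f(x)K_x\,d\rho_\X(x)$ is positive on both $\Lt$ and $\HK$, and $\Tr L\le1$. It maps $\Lt$ into $\HK$, and $\langle Lf,h\rangle_K=\langle f,h\rangle_\rho$ for $h\in\HK$. We denote its eigenpairs in $\Lt$ by $(\lambda_k,\phi_k)$.

\begin{assumption}\label{A1}
For some $r>0$ and $G>0$, we have $f_\rho=L^rg_\rho$ with $\|g_\rho\|_\rho\le G$.
\end{assumption}

If $r\ge\frac12$, we identify $f_\rho$ with its representative of least norm in $\HK$. If $r<\frac12$, the target may lie outside $\HK$.

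\begin{assumption}\label{A2}
For some $0<\beta\le1$ and $Q>0$, we have $\mathcal N(\lambda):=\Tr\big(L(L+\lambda I)^{-1}\big)\le Q\lambda^{-\beta}$ for all $\lambda>0$.
\end{assumption}

This always holds with $\beta=Q=1$. It also follows from the condition $\Tr(L^\beta)\le Q$ used in \cite{GCS}.

Our upper bounds use the step sizes
\begin{equation}\label{steps}
\eta_t=\eta\Big(1-\frac{t-1}{T}\Big)^{\gamma},\qquad \eta=\frac{\tau}{T},
\end{equation}
where $\tau\ge1$ and $\gamma\ge0$. We call $\gamma$ \emph{admissible} if $\gamma>1/\beta-1$ or $\beta=1$. The choice $\gamma=0$ is the algorithm of \cite{GCS}. Define
\[
\theta=\max\Big\{\frac r{2p},\ \frac12-r\Big\},\qquad
\bar\sigma=\begin{cases}\sigma&\text{if \eqref{W2} holds},\\ \sigma(\log T)^{-1/(4p)}&\text{otherwise}.\end{cases}
\]
The constants $C_0,T_0,C$ below depend only on $\gamma$ and on the numerical constants in the hypotheses. They do not depend on $T$, on $\sigma$, or otherwise on $K$ and $\rho$.

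\begin{theorem}\label{thm:L2}
Assume \eqref{W1} and $|y|\le M$ almost surely. Let Assumptions \ref{A1} and \ref{A2} hold with $2r+\beta>1$, and let $\gamma$ be admissible. There are $C_0,T_0,C$ such that, for $T\ge T_0$ and $\bar\sigma\ge C_0$, the step sizes \eqref{steps} with
\begin{equation}\label{tau}
\tau=\min\big\{T^{\frac1{2r+\beta}},\ (\bar\sigma/C_0)^{1/\theta}\big\}
\end{equation}
give
\[
\E\|f_{T+1}-f_\rho\|_\rho^2\le C\max\big\{T^{-\frac{2r}{2r+\beta}},\ \bar\sigma^{-2r/\theta}\big\}.
\]
\end{theorem}

The first term is the minimax rate of kernel regression \cite{CD,SHS,BM}. The second term equals $\bar\sigma^{-4p}$ when $r\ge p/(2p+1)$. The same run of the algorithm also attains the minimax rate in $\HK$, and for this norm a constant step size is enough.

\begin{theorem}\label{thm:HK}
In the setting of Theorem \ref{thm:L2}, let $r>\frac12$ and allow any $\gamma\ge0$. Then
\[
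\E\|f_{T+1}-f_\rho\|_K^2\le C\max\big\{T^{-\frac{2r-1}{2r+\beta}},\ \bar\sigma^{-\frac{2p(2r-1)}{r}}\big\}.
\]
\end{theorem}

For the lower bounds one kernel suffices. Let $\X$ be the closed unit ball of $\ell^2$ and $K(x,x')=\langle x,x'\rangle$. Let $\mathcal P(r,\beta)$ be the set of all $\rho$ that satisfy $|y|\le1$, Assumption \ref{A1} with $G=1$, and $\Tr(L^\beta)\le1$. Write $\mathcal E$ and $\mathcal E_K$ for the suprema over $\mathcal P(r,\beta)$ of $\E\|f_{T+1}-f_\rho\|_\rho^2$ and $\E\|f_{T+1}-f_\rho\|_K^2$.

\begin{theorem}\label{thm:lower}
Assume \eqref{W1}--\eqref{W4}, and let $r>0$ and $0<\beta\le1$. There is $c=c(W,r,\beta)>0$ with the following property. For all $T\ge1$, all $\sigma\ge1$ and all deterministic $\eta_1,\dots,\eta_T\in[0,1/C_W]$, with $S=1+\sum_t\eta_t$,
\[
\mathcal E\ge c\max\big\{S^{-2r},\ S^\beta/T,\ \sigma^{-4p}\big\}.
\]
Moreover, $\mathcal E\ge c\,(S\sigma)^{-\frac{4r}{3-2r}}$ if $r<\frac12$, and $\mathcal E_K\ge c\,\sigma^{-\frac{2p(2r-1)}r}$ if $r>\frac12$.
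\end{theorem}

The restriction $\eta_t\le1/C_W$ is the stability condition that is also imposed in \cite{GCS}. Together, the three theorems give the threshold.

\begin{corollary}\label{cor}
Assume \eqref{W1}--\eqref{W4} and $2r+\beta>1$, and let $\sigma=\sigma_T\ge1$. One can choose deterministic step sizes in $[0,1/C_W]$ for each $T$ so that $\mathcal E=O(T^{-\frac{2r}{2r+\beta}})$ if and only if
\begin{equation}\label{threshold}
\liminf_{T\to\infty}\ \sigma_T\,T^{-\frac{\theta}{2r+\beta}}>0 .
\end{equation}
For $r>\frac12$, the same condition is necessary and sufficient for $\mathcal E_K=O(T^{-\frac{2r-1}{2r+\beta}})$.
\end{corollary}

When $r\ge p/(2p+1)$, the bounds also match below the threshold: for $T\ge T_0$ and $\sigma\ge C_0$, the least value of $\mathcal E$ over all such step sizes has order $\max\{T^{-2r/(2r+\beta)},\sigma^{-4p}\}$. For smaller $r$ we determine the threshold, but not the exact error below it. If $2r+\beta<1$, then Theorem \ref{thm:lower} gives $\mathcal E\ge c(1+T)^{-2r}$, so the rate $T^{-2r/(2r+\beta)}$ is out of reach for every $\sigma\ge1$. We do not treat the boundary $2r+\beta=1$.

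The last result allows unbounded responses, of which a fraction $\epsilon$ may come from an arbitrary distribution. For $q>1$ put $q'=q/(q-1)$ and $\bar q=\max\{2,q'\}$.

\begin{theorem}\label{thm:heavy}
Assume \eqref{W1}--\eqref{W3}, and let $1<q\le2p+1$. Suppose that $\int|y|^qd\rho(y|x)\le M^q$ for almost every $x$, and that Assumptions \ref{A1} and \ref{A2} hold with
\begin{equation}\label{range}
rq'\ge\tfrac12,\qquad 2r+\beta>1,\qquad \bar qr+\beta>1+\frac{rq'}{2p+1}.
\end{equation}
Let the samples be independent, with $x_t\sim\rho_\X$ and $y_t\sim(1-\epsilon)\rho(\cdot|x_t)+\epsilon\rho'(\cdot|x_t)$ for an arbitrary conditional distribution $\rho'$. Let $\gamma$ be admissible. There are $C_0,T_0,C$, independent of $\epsilon$ and $\rho'$, such that for $T\ge T_0$ and $0\le\epsilon\le1/C_0$ the step sizes \eqref{steps} with
\[
\tau=\min\big\{T^{\frac1{\bar qr+\beta}},\ (C_0\epsilon)^{-\frac1{rq'}}\big\},\qquad\sigma=C_0\tau^{\frac r{q-1}}
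\]
give
\[
\E\|f_{T+1}-f_\rho\|_\rho^2\le C\max\big\{T^{-\frac{2r}{\bar qr+\beta}},\ \epsilon^{2-2/q}\big\}.
\]
\end{theorem}

The last condition in \eqref{range} holds whenever $r+\beta>1$. For Huber's loss it can be dropped, because $p$ is arbitrary. For $q\ge2$ the first term is the rate of Theorem \ref{thm:L2}. No estimator improves either term in the worst case; see Remark \ref{rem:heavy}.

\section{Discussion on Related Work}\label{sec:related}

The closest work is \cite{GCS}. For bounded responses and a constant step size, its Theorems 1 and 2 state that
\begin{align*}
\E\|f_{T+1}-f_\rho\|_\rho^2&\le C\max\big\{T^{-\frac{2r}{2r+1}}\log T,\ T^{\frac{2p+2}{2r+1}}\sigma^{-4p}\big\},\\
\E\|f_{T+1}-f_\rho\|_K^2&\le C\max\big\{T^{-\frac{2r-1}{2r+\beta}},\ T^{\frac{2p+3}{2r+\beta}}\sigma^{-4p}\big\}\qquad(r>\tfrac12).
\end{align*}
The first terms dominate when $\sigma\ge T^{(r+p+1)/(2p(2r+\beta))}$, where $\beta=1$ in the first bound. Theorems \ref{thm:L2} and \ref{thm:HK} improve both results under the same conditions on the loss and the data. For a constant step size, they remove the logarithm from the rate and replace $(r+p+1)/(2p)$ by $\theta$ in the exponent of the scale. For decaying step sizes, Theorem \ref{thm:L2} also improves the exponent of the mean square rate whenever $\beta<1$ and $2r+\beta>1$. For example, take the Welsch loss and $r=\frac12$. Then \cite{GCS} gives $T^{-1/2}\log T$ for $\sigma\ge T^{5/8}$. We obtain $T^{-1/2}$ for $\sigma\ge T^{1/8}$ and, if $\beta=\frac12$, the rate $T^{-2/3}$ for $\sigma\ge T^{1/6}$. Neither scale can be reduced.

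The same family of losses has been studied for batch gradient descent \cite{GHS} and for its distributed version \cite{MGM}. As reported in \cite{GCS}, the optimal $\HK$ rate of \cite{GHS} uses $\sigma\ge T^{(r+(p+1)\beta)/(2p(2r+\beta))}$, which exceeds \eqref{threshold} by a power of $T$. Online descent with correntropy losses was considered in \cite{WH}. Bai, Christmann and Shi \cite{BCS} obtain optimal rates for general losses with a different algorithm, a truncated stochastic gradient method built on spherical radial basis functions. Their rates concern the risk of a fixed loss, whereas we estimate the conditional mean and let the loss vary with $T$. The idea of letting $\sigma$ grow with the sample size to balance bias and robustness is well established \cite{Catoni,Feng,SZF}.

For the square loss, Ying and Pontil \cite{YP} proved capacity independent rates for the last iterate. Dieuleveut and Bach \cite{DB} obtained the minimax rate for the averaged iterate when $r\le1$ and $2r+\beta>1$, and tail averaging removes the restriction $r\le1$ \cite{MNR}. Geometrically decaying step sizes make the last iterate optimal up to logarithms \cite{Wu,ZLLF}. Li et al.\ \cite[Theorem 6.3]{Li} removed these logarithms with the schedule \eqref{steps}. The schedule and the condition $\gamma>1/\beta-1$ are theirs. Their theorem also treats $2r+\beta\le1$, but it concerns the square loss and assumes hypercontractive features, that is, a bound on fourth moments of functions in $\HK$ by second moments. A bounded kernel need not have this property, and Theorem \ref{thm:L2} does not use it.

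Our proof uses two familiar devices: the splitting of a least squares recursion into a noise-driven part and a noise-free part \cite{DB}, and the telescoping of distances to a comparator \cite{CLW}. The additional difficulty is that the nonlinear terms couple the eigenspaces of $L$. In \cite{GCS} they are controlled by the worst-case bound $\|f_t\|_K=O(\sqrt\tau)$. We show instead that the noise-driven part is small pointwise and that the other part stays in the region where the loss is nearly quadratic. We then compare the latter with a deterministic trajectory in a norm that varies with time. The comparison loses an arbitrarily small power of $\tau$ and gains a fixed one, so no logarithm remains.

\section{Preliminaries: Error Decomposition and Basic Estimates}\label{sec:prelim}

We write $\psi=\psi_\sigma$ and $e_t=f_t-f_\rho$. The symbol $\E_t$ denotes expectation given $z_1,\dots,z_{t-1}$, and $[u]_z$ is the truncation of $u$ to $[-z,z]$. Pointwise statements that involve $f_\rho$ or $\rho(\cdot|x)$ hold for almost every $x$. In particular, $|f_\rho|\le M$. Put
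\[
H=\tau^{(1/2-r)_+},\qquad\tau_t=\sum_{i<t}\eta_i,\qquad\ell_t=\sum_{i=t}^T\eta_i,\qquad\Pi_{i,j}=\prod_{k=i}^j(I-\eta_kL),
\]
where empty sums are $0$ and empty products are $I$. Note that $\tau/(\gamma+1)\le\tau_t+\ell_t\le\tau$. We always take $T$ large enough. In this section the constants $C$ do not depend on $C_0$ or on the parameters $\delta$ and $c_0$ introduced below.

We treat the \emph{bounded case} (Theorems \ref{thm:L2} and \ref{thm:HK}) and the \emph{heavy-tailed case} (Theorem \ref{thm:heavy}) together. In the bounded case put $\epsilon=0$, $q=\infty$, $a=2p$ and $s_0=D=U=1$. In the heavy-tailed case put
\[
a=q-1,\qquad s_0^2=\sigma^{(2-q)_+}+\epsilon\sigma^2,\qquad D=\sigma,\qquad U=(\sigma^{2p}\tau^{-r})^{\frac1{2p+1}}.
\]
For $C_0\ge1$, the choices of $\tau$ and $\sigma$ give $1\le\tau\le T$ and
\begin{equation}\label{S1}
\sigma\ge C_0H,\qquad1\le U\le\sigma,\qquad\max\{\sigma^{-a},\ \epsilon\sigma,\ U^{2p+1}\sigma^{-2p}\}\le\tau^{-r}.
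\end{equation}
There is also $\nu\in(0,\frac14]$, depending only on $r,\beta,p,q$, such that for large $T$
\begin{equation}\label{S2}
\eta s_0^2\le T^{-4\nu},\qquad\eta D\le T^{-2\nu}U,\qquad s_0^2\tau^\beta/T\le2C_0\tau^{-2r}.
\end{equation}
In the bounded case this follows from $\tau^{2r+\beta}\le T$ and $2r+\beta>1$. In the heavy-tailed case we have
\[
s_0^2\le2C_0\tau^{(\bar q-2)r},\qquad\eta D/U\le C_0\tau^{1+rq'/(2p+1)}/T,
\]
so \eqref{S2} follows from $\tau^{\bar qr+\beta}\le T$ and \eqref{range}. In particular, we may assume $\eta\le\frac18$. We set $V=T^{-\nu}U$.

Our error decomposition uses two auxiliary recursions,
\begin{align}
v_{t+1}&=v_t-\eta_t\big(v_t(x_t)-\zeta_t\big)K_{x_t},&v_1&=0,\label{v}\\
w_{t+1}&=w_t-\eta_t\big(w_t(x_t)+\Delta_t\big)K_{x_t},&w_1&=-f_\rho.\label{w}
\end{align}
Here $\zeta_t$ and $\Delta_t$ are real functions of $z_1,\dots,z_t$, to be chosen in Section \ref{sec:proofs}. If $e_t=v_t+w_t$ and
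\begin{equation}\label{match}
\psi\big(f_t(x_t)-y_t\big)=e_t(x_t)-\zeta_t+\Delta_t,
\end{equation}
then $e_{t+1}=v_{t+1}+w_{t+1}$. We will arrange that \eqref{match} holds for all $t$ with high probability, and that almost surely
\begin{gather}
\E_t[\zeta_t\,|\,x_t]=0,\qquad\E_t[\zeta_t^2\,|\,x_t]\le Cs_0^2,\qquad|\zeta_t|\le CD,\label{zeta}\\
|\Delta_t|\le\delta|w_t(x_t)|+\Lambda\tau^{-r},\label{Delta}
\end{gather}
where $\delta\le\frac1{10}$ and $\Lambda$ is a constant. We first collect some deterministic estimates.

\begin{lemma}\label{lem:spec}
\begin{enumerate}
\item[(a)] For $b\ge0$, $\|L^b\Pi_{1,t-1}\|\le C_b(1+\tau_t)^{-b}$.
\item[(b)] For $u\ge1$ there is $f^{[u]}\in\HK$ with $\|f^{[u]}-f_\rho\|_\rho\le Gu^{-r}$ and $\|f^{[u]}\|_K\le Gu^{(1/2-r)_+}$.
\item[(c)] $\sum_{i\le t}\eta_iL\Pi_{i+1,t}^2\preceq I-\Pi_{1,t}$, and $I-\Pi_{1,t}$ is bounded by both $I$ and $\tau L$.
\item[(d)] $\sum_t\eta_t^2\Tr(L\Pi_{t+1,T}^2)\le C\tau^{1+\beta}/T$. If $\gamma$ is admissible, then $\sum_t\eta_t^2\Tr(L^2\Pi_{t+1,T}^2)\le C\tau^\beta/T$.
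\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\lambda^be^{-\tau_t\lambda}\le e\lambda^be^{-(1+\tau_t)\lambda}$ on $[0,1]$. For (b), take $f^{[u]}=\sum_{\lambda_k\ge1/u}\langle f_\rho,\phi_k\rangle_\rho\phi_k$. Part (c) follows from the identity $\sum_{i\le t}\eta_iL\Pi_{i+1,t}=I-\Pi_{1,t}$.

By (c), the first sum in (d) is at most $\eta\sum_k\min\{1,\tau\lambda_k\}\le2\eta\mathcal N(1/\tau)$. The second sum is at most $\eta\Tr L\le\tau/T$, which settles $\beta=1$. In general, $\ell_t\le\ell_{t+1}+1$ and $x^2e^{-2x}\le Cx/(1+x)$ give
\[
\Tr(L^2\Pi_{t+1,T}^2)\le C\ell_t^{-2}\mathcal N(1/\ell_t)\le C\ell_t^{\beta-2}.
\]
With $j=T+1-t$ we have $\eta_t=\eta(j/T)^\gamma$ and $\ell_t\ge\tau(j/T)^{\gamma+1}/(\gamma+1)$. Hence the second sum is at most $C\tau^\beta T^{-2}\sum_{j\le T}(j/T)^{(\gamma+1)\beta-2}$. This is $O(\tau^\beta/T)$ when $(\gamma+1)\beta>1$.
\end{proof}

The next proposition shows that the noise-driven part has the optimal size at the last step and is small pointwise at all steps.

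\begin{proposition}\label{prop:noise}
Assume \eqref{zeta}. Then $\E\|v_{T+1}\|_K^2\le Cs_0^2\tau^{1+\beta}/T$. If $\gamma$ is admissible, then $\E\|v_{T+1}\|_\rho^2\le Cs_0^2\tau^\beta/T$. For every fixed $n\ge2$ and all large $T$,
\[
\PP\Big(\max_{t\le T}|v_t(x_t)|>V\Big)\le C_nT^{2-n\nu}.
\]
\end{proposition}

\begin{proof}
Let $\Xi_i=(\zeta_i-v_i(x_i))K_{x_i}+Lv_i$. Then $\E_i\Xi_i=0$ and $v_t=\sum_{i<t}\eta_i\Pi_{i+1,t-1}\Xi_i$. Fix $t$ and $x$, and put $k_i=\Pi_{i+1,t-1}K_x$. Then $v_t(x)=\sum_{i<t}Z_i$, where $Z_i=\eta_i\langle\Xi_i,k_i\rangle_K$ are martingale differences. We have $\|k_i\|_\infty\le1$, and $\sum_i\eta_i\|k_i\|_\rho^2\le1$ by Lemma \ref{lem:spec}(c).

Let $m_n=\sup_{t\le T+1,\,x\in\X}(\E|v_t(x)|^n)^{1/n}$, which is finite because the $\zeta_i$ are bounded. Since $x_i$ is independent of $v_i$,
\[
\E_iZ_i^2\le\eta_i^2\int(Cs_0^2+v_i^2)k_i^2\,d\rho_\X,\qquad
\E|Z_i|^n\le C_n\eta_i^n(D+m_n)^n\|k_i\|_\rho^2 .
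\]
By Minkowski's inequality, $\|\sum_i\E_iZ_i^2\|_{L^{n/2}}\le\eta(Cs_0^2+m_n^2)$. Rosenthal's inequality for martingale differences \cite[Theorem 2.12]{HH} states that, for $n\ge2$,
\[
\E\Big|\sum_iZ_i\Big|^n\le C_n\Big(\E\Big(\sum_i\E_iZ_i^2\Big)^{n/2}+\sum_i\E|Z_i|^n\Big).
\]
It gives $m_n\le C_n\big(\sqrt\eta\,(s_0+m_n)+\eta^{1-1/n}(D+m_n)\big)$. For large $T$ the terms with $m_n$ on the right can be absorbed. By \eqref{S2} and $\eta\ge1/T$, we get $m_n\le C_nT^{1/n-\nu}V$. Markov's inequality and a union bound prove the tail estimate.

For $n=2$, orthogonality gives $m_2^2\le\eta(Cs_0^2+m_2^2)$, so $m_2\le Cs_0$. Thus $\E\langle\Xi_i,h\rangle_K^2\le Cs_0^2\langle Lh,h\rangle_K$ for all $h\in\HK$. For $j=0,1$ it follows that
\[
\E\|L^{j/2}v_{T+1}\|_K^2\le Cs_0^2\sum_t\eta_t^2\Tr(L^{1+j}\Pi_{t+1,T}^2).
\]
Lemma \ref{lem:spec}(d) finishes the proof.
\end{proof}

We now show that $w_t$ has size $H$ at the sample points. This is where the exponent $\frac12-r$ enters the upper bound.

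\begin{proposition}\label{prop:conf}
Assume \eqref{Delta}. There is $C_1=C_1(M,G,\Lambda)$ such that $\max_{t\le T}|w_t(x_t)|\le C_1H$ with probability at least $1-e^{-1/\eta}$.
\end{proposition}

\begin{proof}
Let $\varphi=f_\rho-f^{[\tau]}$ and $h_t=w_t+\varphi\in\HK$. Then $\|h_1\|_K\le GH$ and $|\varphi|\le(M+G)H$. Since $\eta_t^2K(x_t,x_t)\le\eta_t$, expanding \eqref{w} gives
\[
\|h_{t+1}\|_K^2\le\|h_t\|_K^2+\eta_t\big[(\Delta_t-\varphi(x_t))^2-h_t(x_t)^2\big].
\]
By \eqref{Delta}, $|\Delta_t-\varphi(x_t)|\le\delta|h_t(x_t)|+2|\varphi(x_t)|+\Lambda\tau^{-r}$. So the bracket is at most $12\varphi(x_t)^2+3\Lambda^2\tau^{-2r}$. As $\tau^{1-2r}\le H^2$, we obtain
\[
\max_t\|h_t\|_K^2\le(G^2+3\Lambda^2)H^2+12\sum_t\eta_t\varphi(x_t)^2 .
\]
The variables $X_t=\eta_t\varphi(x_t)^2/(\eta(M+G)^2H^2)$ are independent, lie in $[0,1]$, and satisfy $\sum_t\E X_t\le1/\eta$. Therefore $\E\exp(\sum_tX_t)\le e^{2/\eta}$, and $\PP(\sum_tX_t>3/\eta)\le e^{-1/\eta}$. The claim follows from $|w_t(x_t)|\le\|h_t\|_K+|\varphi(x_t)|$.
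\end{proof}

The main estimate compares $w_t$ with a deterministic trajectory. Put
\[
\pi_t=\tau^{1/2-r}(1+\tau_t)^{-1/2}.
\]
Then $\tau^{-r}\le2\pi_t$, and $(1+\tau_t)^{-r}\le2\pi_t$ if $r\le\frac12$.

\begin{proposition}\label{prop:track}
Assume \eqref{Delta}. Let $\bar R_t\in\Lt$ be deterministic, and define
\[
\bar w_1=-f_\rho,\qquad\bar w_{t+1}=\bar w_t-\eta_tL(\bar w_t+\bar R_t),\qquad d_t=w_t-\bar w_t\in\HK.
\]
Suppose that for some $\chi\ge0$ and all $t$,
\begin{equation}\label{trackhyp}
\|\bar w_t\|_\rho\le C(1+\tau_t)^{-r},\qquad\big(\E_t|\Delta_t-\bar R_t(x_t)|^2\big)^{1/2}\le\delta\|d_t\|_\rho+\chi\pi_t.
\end{equation}
Then
\begin{equation}\label{trackL2}
\E\|d_{T+1}\|_\rho^2\le C\tau^{20\delta^2}\log(1+\tau)\Big[(\chi^2+\eta)\tau^{-2r}+\frac1T\Big].
\end{equation}
If $r>\frac12$, then also
\begin{equation}\label{trackK}
\E\|d_{T+1}\|_K^2\le C\big[\chi^2\log(1+\tau)\,\tau^{1-2r}+\eta\big].
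\end{equation}
\end{proposition}

\begin{proof}
Let $P_t(x)=\E_t[\Delta_t\,|\,x_t=x]-\bar R_t(x)$, and let $N_t$ be $(w_t(x_t)+\Delta_t)K_{x_t}$ minus its $\E_t$-expectation. Then $d_1=0$ and
\[
d_{t+1}=\tilde d_t-\eta_tN_t,\qquad\tilde d_t:=d_t-\eta_tL(d_t+P_t).
\]
By \eqref{Delta} and \eqref{trackhyp}, $\|P_t\|_\rho\le\delta\|d_t\|_\rho+\chi\pi_t$ and $\E_t\|N_t\|_K^2\le C(\|d_t\|_\rho^2+(1+\tau_t)^{-2r})$. Hence
\begin{equation}\label{forcing}
5\|P_t\|_\rho^2+\eta\,\E_t\|N_t\|_K^2\le\alpha\|d_t\|_\rho^2+Cb_t,
\end{equation}
where $\alpha=10\delta^2+C\eta\le\frac12$ and $b_t=\chi^2\pi_t^2+\eta(1+\tau_t)^{-2r}$.

Define
\[
A_t=(I+\ell_tL)^{-1},\qquad\Gamma_t=LA_{t+1},\qquad|h|_t^2=\langle h,\Gamma_th\rangle_\rho,\qquad\omega_t=\frac{\eta_t}{1+\ell_{t+1}}.
\]
Since $\|L\|\le1$, $A_{t+1}-A_t=\eta_tLA_tA_{t+1}$ and $I=A_t+\ell_tLA_t$, we have
\begin{equation}\label{ops}
\|\Gamma_t\|\le\frac1{1+\ell_{t+1}},\qquad A_{t+1}\preceq A_t+\eta_t\Gamma_t,\qquad I\preceq A_t+(1+\ell_{t+1})\Gamma_t.
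\end{equation}
We expand the square and use $2|d_t|_t|P_t|_t\le\frac14|d_t|_t^2+4|P_t|_t^2$ and $\eta_t|d_t+P_t|_t^2\le\frac14(|d_t|_t^2+|P_t|_t^2)$. This gives
\[
\langle\tilde d_t,A_{t+1}\tilde d_t\rangle_\rho\le\langle d_t,A_{t+1}d_t\rangle_\rho-\tfrac32\eta_t|d_t|_t^2+5\eta_t|P_t|_t^2 .
\]
Also $\langle N_t,A_{t+1}N_t\rangle_\rho=\langle N_t,\Gamma_tN_t\rangle_K$. The first two relations in \eqref{ops} and \eqref{forcing} yield
\[
\E_t\langle d_{t+1},A_{t+1}d_{t+1}\rangle_\rho\le\langle d_t,A_td_t\rangle_\rho-\tfrac12\eta_t|d_t|_t^2+\omega_t\big(\alpha\|d_t\|_\rho^2+Cb_t\big).
\]
The third relation gives $\omega_t\|d_t\|_\rho^2\le\omega_t\langle d_t,A_td_t\rangle_\rho+\eta_t|d_t|_t^2$. As $\alpha\le\frac12$, the numbers $J_t=\E\langle d_t,A_td_t\rangle_\rho$ satisfy
\begin{equation}\label{gronwall}
J_{t+1}\le(1+\alpha\omega_t)J_t+C\omega_tb_t,\qquad J_1=0,\qquad J_{T+1}=\E\|d_{T+1}\|_\rho^2.
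\end{equation}

Because $x\le2\log(1+x)$ on $[0,1]$, both $\sum_t\omega_t$ and $\sum_t\eta_t/(1+\tau_t)$ are at most $2\log(1+\tau)$. Since $\eta\log T$ is bounded, $\prod_t(1+\alpha\omega_t)\le(1+\tau)^{2\alpha}\le C\tau^{20\delta^2}$. From $(1+\ell_{t+1})+(1+\tau_t)\ge\tau/(\gamma+1)$ we get
\[
\sum_t\frac{\tau\omega_t}{1+\tau_t}\le(\gamma+1)\sum_t\Big(\omega_t+\frac{\eta_t}{1+\tau_t}\Big)\le C\log(1+\tau).
\]
Treating $r\le\frac12$ and $r>\frac12$ separately, we also have
\[
b_t\le\frac{C\tau}{1+\tau_t}\Big[(\chi^2+\eta)\tau^{-2r}+\frac1T\Big].
\]
Iterating \eqref{gronwall} now proves \eqref{trackL2}.

The same expansion in $\HK$ gives $\|\tilde d_t\|_K^2\le\|d_t\|_K^2-\frac32\eta_t\|d_t\|_\rho^2+5\eta_t\|P_t\|_\rho^2$. By \eqref{forcing}, $\E\|d_{T+1}\|_K^2\le C\sum_t\eta_tb_t$. For $r>\frac12$ we have $\sum_t\eta_t(1+\tau_t)^{-2r}\le C$, and \eqref{trackK} follows.
\end{proof}

Finally we estimate the nonlinearity under \eqref{W2}. For $0<c_0\le1$ define
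\[
\Psi(x,e)=\E\big[\psi(f_\rho(x)+e-y_1)\,\big|\,x_1=x\big],\qquad R(x,e)=\Psi\big(x,[e]_{c_0\sigma}\big)-[e]_{c_0\sigma}.
\]
The expectation is under the sampling distribution, including any contamination.

\begin{lemma}\label{lem:R}
Assume \eqref{W2} and let $0<\delta\le\frac1{10}$. If $c_0$ is small enough and $C_0$ is large enough, then $R(x,\cdot)$ is $\delta$-Lipschitz. Moreover, for $|v|\le V$ and $e\in\mathbb R$,
\begin{align}
|R(x,v)|&\le C\tau^{-r},\label{Ra}\\
|R(x,e+v)-R(x,e)|&\le CT^{-\nu}(\tau^{-r}+|e|),\label{Rb}\\
|R(x,e+v)-R(x,0)|&\le C\tau^{-r}(1+|e|)^{2p}(|e|+T^{-\nu}).\label{Rc}
\end{align}
\end{lemma}

\begin{proof}
Let $\xi=y-f_\rho(x)$. Under $\rho(\cdot|x)$ it has mean zero and $L^q$ norm at most $2M$. As $a\le2p$, we have $|\psi(u)-u|\le c_p\sigma^{-a}|u|^{1+a}$. In the heavy-tailed case the contamination contributes at most $\epsilon B\sigma$ to $|\Psi|$. So $|R(x,0)|\le C(\sigma^{-a}+\epsilon\sigma)\le C\tau^{-r}$.

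By \eqref{W2}, the Lipschitz constant of $e\mapsto\psi(e-\xi)-e$ on $[-z,z]$ is at most $C\big((z/\sigma)^{2p}+\min\{1,|\xi/\sigma|^{2p}\}\big)$. The expectation of the minimum is at most $C\mu$, where $\mu=\sigma^{-\min\{2p,q\}}+\epsilon$. Hence
\begin{equation}\label{Lip}
|R(x,e)-R(x,e')|\le C\big(\mu+\min\{c_0,z/\sigma\}^{2p}\big)|e-e'|\qquad(|e|,|e'|\le z).
\end{equation}
Since $\sigma\ge C_0$ and $\epsilon\le1/C_0$, the first claim follows.

By \eqref{S1}, $\mu+(U/\sigma)^{2p}\le3\tau^{-r}/U$. Applying \eqref{Lip} with $z=(1+|e|)U$ proves \eqref{Rc}, and therefore \eqref{Ra}. It also proves \eqref{Rb} when $|e|\le U$. When $|e|>U$, the left side of \eqref{Rb} is at most $\delta V\le T^{-\nu}|e|$.
\end{proof}

\section{Convergence Analysis}\label{sec:proofs}

\subsection{Convergence in $\Lt$}

\begin{proof}[Proof of Theorems \ref{thm:L2} and \ref{thm:heavy}]
In both theorems it suffices to show that $\E\|e_{T+1}\|_\rho^2\le C\tau^{-2r}$. We assume \eqref{W2} in Steps 1--3 and remove it in Step 4.

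\emph{Step 1: the decomposition.} Fix $\delta\le\frac1{10}$ with $0<20\delta^2\le\min\{\nu,\beta/2\}$, and choose $c_0$ as in Lemma \ref{lem:R}. In \eqref{v} and \eqref{w} take
\[
\zeta_t=\Psi\big(x_t,e_t(x_t)\big)-\psi\big(f_t(x_t)-y_t\big),\qquad
\Delta_t=R\big(x_t,\,w_t(x_t)+[v_t(x_t)]_V\big).
\]
The variable $\zeta_t$ is conditionally centered. In the bounded case, the rest of \eqref{zeta} holds because $\psi$ is $(1+c_p)$-Lipschitz. In the heavy-tailed case, $|\zeta_t|\le2B\sigma$ and $|\psi(u-y)-\psi(u)|\le C\min\{|y|,\sigma\}$. Thus the conditional variance is at most $C\,\E[\min\{y_t^2,\sigma^2\}\,|\,x_t]\le Cs_0^2$.

Condition \eqref{Delta} follows from \eqref{Ra} and the Lipschitz property of $R$. The constant $\Lambda$, and hence $C_1$, does not depend on $c_0$ or $C_0$. We now fix $C_0\ge2C_1/c_0$ large enough for Lemma \ref{lem:R}. From here on, constants may depend on $C_0$. Let
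\[
\Omega=\big\{|v_t(x_t)|\le V\text{ and }|w_t(x_t)|\le C_1H\text{ for all }t\le T\big\}.
\]
For large $T$ we have $C_1H+V\le c_0\sigma$, so no truncation is active on $\Omega$. By induction on $t$, \eqref{match} holds on $\Omega$ for all $t$, and $e_{T+1}=v_{T+1}+w_{T+1}$ there.

Outside $\Omega$ a crude bound is enough. In the bounded case, $\eta_tC_W\le1$ gives, as in \cite{GCS},
\[
\|f_{t+1}\|_K^2\le\|f_t\|_K^2+\eta_tW'\big((f_t(x_t)-y_t)^2/\sigma^2\big)\big(y_t^2-f_t(x_t)^2\big),
\]
so $\|f_{T+1}\|_K^2\le C_WM^2T$. In the heavy-tailed case, $\|f_{T+1}\|_K\le B\sigma\tau\le CT^{1+r/(q-1)}$. By Propositions \ref{prop:noise} and \ref{prop:conf}, $\PP(\Omega^c)\le C_nT^{2-n\nu}+\exp(-T^{4\nu})$. Taking $n$ large, we obtain
\begin{equation}\label{bad}
\E\big[(1+\|f_{T+1}\|_K^2)\mathbf 1_{\Omega^c}\big]\le C/T.
\end{equation}

\emph{Step 2: the deterministic trajectory.} We verify \eqref{trackhyp} with $\chi=C\tau^{-\nu}$.

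Suppose first that $r>\frac12$. Take $\bar R_t=R_0:=R(\cdot,0)$. Then
\[
\bar w_t=-\Pi_{1,t-1}f_\rho-(I-\Pi_{1,t-1})R_0.
\]
We have $\|R_0\|_\rho\le C\tau^{-r}$. Since $(I-\Pi_{1,t-1})^2\preceq\tau L$, we also have $\|(I-\Pi_{1,t-1})R_0\|_K\le\sqrt\tau\|R_0\|_\rho$. Lemma \ref{lem:spec}(a) now gives
\begin{equation}\label{wbar}
\|\bar w_t\|_\rho\le C(1+\tau_t)^{-r},\qquad\|\bar w_t\|_K\le C(1+\tau_t)^{1/2-r}.
\end{equation}
In particular $\|\bar w_t\|_\infty\le C$. By the Lipschitz property and \eqref{Rc},
\[
|\Delta_t-R_0(x_t)|\le\delta|d_t(x_t)|+C\tau^{-r}\big(|\bar w_t(x_t)|+T^{-\nu}\big).
\]
The last term has mean square norm at most $C\tau^{-r}((1+\tau_t)^{-1/2}+\tau^{-\nu})\le C\tau^{-\nu}\pi_t$, as required.

Now let $r\le\frac12$, and take $\bar R_t(x)=R(x,\bar w_t(x))$ recursively. Then $\bar f_t=\bar w_t+f_\rho$ is gradient descent in $\HK$, started at $0$, for
\[
F(f)=\int\Phi\big(x,f(x)-f_\rho(x)\big)\,d\rho_\X(x),\qquad\Phi(x,e)=\int_0^e\big(u+R(x,u)\big)\,du .
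\]
Since $R(x,\cdot)$ is $\delta$-Lipschitz, $F$ is convex and has a $2$-Lipschitz gradient. With \eqref{Ra} we also have $|\Phi(x,e)-e^2/2|\le e^2/4+C\tau^{-2r}$. Smoothness and convexity give the usual inequalities
\begin{gather*}
F(\bar f_{t+1})\le F(\bar f_t)-\tfrac12\eta_t\|\nabla F(\bar f_t)\|_K^2,\\
2\eta_t\big(F(\bar f_{t+1})-F(f)\big)\le\|\bar f_t-f\|_K^2-\|\bar f_{t+1}-f\|_K^2\qquad(f\in\HK).
\end{gather*}
Hence $F(\bar f_t)\le F(f)+\|f\|_K^2/(2\tau_t)$ for $t\ge2$. If $\tau_t\ge1$, take $f=f^{[\tau_t]}$. If $\tau_t<1$, use $F(\bar f_t)\le F(0)\le C$. In either case $\|\bar w_t\|_\rho^2\le C(1+\tau_t)^{-2r}$. By \eqref{Rb},
\[
|\Delta_t-\bar R_t(x_t)|\le\delta|d_t(x_t)|+CT^{-\nu}\big(\tau^{-r}+|\bar w_t(x_t)|\big),
\]
and the last term again has mean square norm at most $C\tau^{-\nu}\pi_t$.

\emph{Step 3: conclusion under \eqref{W2}.} We have $\chi^2+\eta\le C\tau^{-2\nu}$. By \eqref{trackL2} and the choice of $\delta$,
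\begin{equation}\label{dfinal}
\E\|d_{T+1}\|_\rho^2\le C\big(\tau^{-2r}+\tau^\beta/T\big).
\end{equation}
On $\Omega$ we have $e_{T+1}=v_{T+1}+\bar w_{T+1}+d_{T+1}$. Moreover $\|\bar w_{T+1}\|_\rho\le C\tau^{-r}$, because $\tau_{T+1}\ge\tau/(\gamma+1)$. Proposition \ref{prop:noise}, \eqref{bad}, \eqref{dfinal} and \eqref{S2} give
\[
\E\|e_{T+1}\|_\rho^2\le C\big(\tau^{-2r}+s_0^2\tau^\beta/T\big)\le C\tau^{-2r}.
\]

\emph{Step 4: Theorem \ref{thm:L2} under \eqref{W1} alone.} Here $\sigma^{-2p}=\bar\sigma^{-2p}(\log T)^{-1/2}$ and $\bar\sigma\ge\tau^\theta$. Put $\Lambda=4^pc_p(1+2M)^{2p+1}$ and let $C_1=C_1(M,G,\Lambda)$. Take
\[
\zeta_t=y_t-f_\rho(x_t),\qquad\Delta_t=\psi(u_t)-u_t,\qquad u_t=[w_t(x_t)]_{C_1H}+[v_t(x_t)]_V-\zeta_t.
\]
Then \eqref{zeta} holds. Since $|\psi(u)-u|\le c_p\sigma^{-2p}|u|^{2p+1}$ and $V\le1$,
\[
|\Delta_t|\le\delta|w_t(x_t)|+\Lambda\tau^{-r}(\log T)^{-1/2},\qquad\delta:=4^pc_p(C_1H/\sigma)^{2p}\le C(\log T)^{-1/2}.
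\]
So \eqref{Delta} holds for large $T$. As before, $e_{T+1}=v_{T+1}+w_{T+1}$ on $\Omega$, and \eqref{bad} holds.

Take $\bar R_t=0$, so that $\bar w_t=-\Pi_{1,t-1}f_\rho$. Lemma \ref{lem:spec}(a) gives the first bound in \eqref{wbar}, and also the second if $r>\frac12$. If $r\le\frac12$, then $\delta\|\bar w_t\|_\rho\le C(\log T)^{-1/2}\pi_t$. The same holds if $r>\frac12$, because then $H=1$ and $\delta\le C\tau^{-r}(\log T)^{-1/2}$. Thus \eqref{trackhyp} holds with $\chi=C(\log T)^{-1/2}$. Now $\tau^{20\delta^2}$ and $(\chi^2+\eta)\log(1+\tau)$ are bounded. So \eqref{trackL2} again implies \eqref{dfinal}, and we conclude as in Step 3.
\end{proof}

\subsection{Capacity Dependent Analysis in $\HK$}

\begin{proof}[Proof of Theorem \ref{thm:HK}]
We keep the decomposition above. Admissibility of $\gamma$ was used only to bound $\E\|v_{T+1}\|_\rho^2$. For both choices of $\chi$, the product $\chi^2\log(1+\tau)$ is bounded. Proposition \ref{prop:noise}, \eqref{wbar}, \eqref{trackK} and \eqref{bad} therefore give
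\[
\E\|e_{T+1}\|_K^2\le C\Big(\frac{\tau^{1+\beta}}T+\tau^{1-2r}+\eta+\frac1T\Big)\le C\tau^{1-2r},
\]
where we used $\tau^{2r+\beta}\le T$. It remains to insert \eqref{tau} with $\theta=r/(2p)$.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Multiplying $y$ and $\sigma$ by a number in $(0,1]$ multiplies $f_t$ and $f_\rho$ by that number and preserves membership in $\mathcal P(r,\beta)$. After changing $c$, we may therefore assume $\sigma\ge\sigma_0$ for a large constant $\sigma_0$. In particular, $\frac12\le\psi'\le2$ almost everywhere on $[-2,2]$.

Let $(\mathbf e_j)$ be the standard basis of $\ell^2$. In (i)--(iii) the possible inputs are mutually orthogonal. For such an input $x$, the value $u_t=f_t(x)$ changes only when $x_t=x$, and then
\[
u_{t+1}=u_t-\eta_t\|x\|^2\psi(u_t-y_t).
\]
Since $\eta_tC_W\le1$, this is a convex combination of $u_t$ and $y_t$. Hence $|u_t|\le1$.

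(i) \emph{The term $S^{-2r}$.} Take the single input $\sqrt\lambda\,\mathbf e_1$ with $\lambda=1/(2C_WS)$, and let $y=\lambda^r$. The only nonzero eigenvalue of $L$ is $\lambda$, so $\rho\in\mathcal P(r,\beta)$. We have $0\le u_t\le y$ and $u_{T+1}\le C_WS\lambda y=y/2$. Thus $\mathcal E\ge\lambda^{2r}/4$.

(ii) \emph{The term $S^\beta/T$.} By (i) we may assume $S\ge2$. Let $\lambda=1/(8S)$ and $N=\lfloor\lambda^{-\beta}\rfloor$. Let $x$ be uniform on $\{\sqrt{N\lambda}\,\mathbf e_j:j\le N\}$, and let $y$ be an independent uniform sign. Then $f_\rho=0$ and $\Tr(L^\beta)=N\lambda^\beta\le1$. As $\psi$ is odd, $|\E\psi(u-y)|\le2|u|$ and $\E\psi(u-y)^2\ge\frac14$ for $|u|\le1$. At each input, therefore,
\[
\E u_{t+1}^2\ge(1-4\eta_t\lambda)\E u_t^2+\tfrac14N\lambda^2\eta_t^2 .
\]
Since $\prod_t(1-4\eta_t\lambda)\ge\frac12$ and $\sum_t\eta_t^2\ge(S-1)^2/T$, we get $\mathcal E\ge cN/T$. This has order $S^\beta/T$.

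(iii) \emph{Asymmetric noise.} Let $y\in\{1,-\frac12\}$, with probabilities chosen so that $\E\psi(y)=0$. Its mean is
\[
m=\frac{\psi(1/2)-\psi(1)/2}{\psi(1)+\psi(1/2)}=\frac{W'(1/(4\sigma^2))-W'(1/\sigma^2)}{2(\psi(1)+\psi(1/2))}.
\]
By \eqref{W4}, $\sigma^{2p}m\to c_*(1-4^{-p})/3\ne0$ as $\sigma\to\infty$. Take the single input $\sqrt\lambda\,\mathbf e_1$ with $\lambda=|m|^{1/r}$, so that $\rho\in\mathcal P(r,\beta)$. By \eqref{W2} and $\E\psi(-y)=0$, we have $|\E\psi(u-y)-u|\le C\sigma^{-2p}|u|$ for $|u|\le1$. It follows that
\[
\E u_{t+1}^2\le(1-\eta_t\lambda)\E u_t^2+C\eta_t^2\lambda^2,\qquad
|\E u_{t+1}|\le(1-\eta_t\lambda)|\E u_t|+C\eta_t\lambda\sigma^{-2p}\E|u_t|.
\]
By induction, $\E u_t^2\le C\lambda$, and then $|\E u_t|\le C\sigma^{-2p}\sqrt\lambda$. This is at most $|m|/2$ if $\sigma_0$ is large. Thus $\mathcal E\ge\E(u_{T+1}-m)^2\ge m^2/4$. For $r>\frac12$ we also get $\mathcal E_K\ge m^2/(4\lambda)=|m|^{2-1/r}/4$. These are the two stated bounds that depend on $\sigma$ alone.

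(iv) \emph{A rare input, $r<\frac12$.} Let $\lambda=c_1(S\sigma)^{-2/(3-2r)}$, where $c_1\le\frac12$ is a small constant. Let $x=\sqrt\lambda\,\mathbf e_1$ with probability $1-\lambda$, and $x=(\mathbf e_1+\mathbf e_2)/\sqrt2$ with probability $\lambda$. On the span of $\mathbf e_1$ and $\mathbf e_2$, the operator $L/\lambda$ has trace at most $2$ and determinant $(1-\lambda)/2\ge\frac14$. So the two nonzero eigenvalues of $L$ lie in $[\lambda/8,2\lambda]$, and $\Tr(L^\beta)\le1$ for small $c_1$. Take the noise-free response
\[
y=f_\rho(x)=A\langle\mathbf e_1-\mathbf e_2,x\rangle,\qquad A=\tfrac12\lambda^{r-1/2}.
\]
Then $|y|\le\lambda^r/2$ and $\|g_\rho\|_\rho\le(2\lambda)^{1/2-r}\sqrt2A\le1$, so $\rho\in\mathcal P(r,\beta)$.

The second coordinate of $f_t$ changes only when the rare input is drawn, and then by at most $\eta_tB\sigma$. Its expectation at time $T+1$ is thus at most $\lambda SB\sigma$ in absolute value, which is at most $A/2$ for small $c_1$. The second coordinate of $f_\rho$ is $-A$. Hence $\mathcal E\ge(\lambda/8)(A/2)^2=\lambda^{2r}/128$, as claimed.
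\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Sufficiency follows from Theorems \ref{thm:L2} and \ref{thm:HK}. For necessity, let $\tau_*=T^{1/(2r+\beta)}$ and suppose that $\mathcal E=O(\tau_*^{-2r})$. The bound $\mathcal E\ge c\sigma^{-4p}$ forces $\sigma\gtrsim\tau_*^{r/(2p)}$. The bound $\mathcal E\ge cS^\beta/T$ forces $S\lesssim\tau_*$. If $r<\frac12$, the bound from (iv) forces $S\sigma\gtrsim\tau_*^{3/2-r}$, and so $\sigma\gtrsim\tau_*^{1/2-r}$. This proves \eqref{threshold}. For $r>\frac12$, the lower bound on $\mathcal E_K$ shows that $\mathcal E_K=O(\tau_*^{1-2r})$ also forces $\sigma\gtrsim\tau_*^{r/(2p)}$.
\end{proof}

\begin{remark}\label{rem:heavy}
Standard examples for the linear kernel, with $M=G=Q=1$, show that the rate in Theorem \ref{thm:heavy} is optimal among all estimators.

For the second term, use the single input $\mathbf e_1$. The law that gives $y=\epsilon^{-1/q}$ with probability $\epsilon$, and $y=0$ otherwise, is a contamination both of itself and of the law $y\equiv0$. The two regression functions differ by $\epsilon^{1-1/q}$.

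For the first term, the case $q\ge2$ is the classical bound, so let $q<2$. Use the inputs of (ii) with $N=\lfloor T^{\beta/(q'r+\beta)}\rfloor$ and $\lambda=N^{-1/\beta}$, and put $\varpi=N/(2T)$. At the $j$th input let $y=\iota_j\varpi^{-1/q}$ with probability $\varpi$, and $y=0$ otherwise, where $\iota_j=\pm1$. Assumption \ref{A1} holds because $\varpi^{1/q'}\le\lambda^r$. With probability at least $\frac12$, no nonzero response is seen at a given input. For independent uniform signs $\iota_j$, the Bayes risk is therefore at least $\varpi^{2/q'}/2$, which has order $T^{-2r/(q'r+\beta)}$.
\end{remark}

\end{document}
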